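# The Price of Degeneracy in the Local Linear Convergence of ADMM for Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method of multipliers (ADMM) converges linearly on solvable convex quadratic programs. At a strictly complementary solution its local rate is the modulus of an eigenvalue. We ask how much slower it can be at a degenerate solution than on the neighboring strictly complementary problems. Let $1-\gamma$ be the worst rate of these neighbors, $l$ the number of coupling constraints, and $m$ the number of degenerate constraints. For generalized ADMM with fixed parameters and exact subproblem solutions, we show that the local rate is at most $1-c\gamma/((2m+1)l^2)$, where $c>0$ is an absolute constant. Neither uniqueness of solutions nor strong convexity is assumed. One-step contraction estimates in the usual norm can in general give only a gap of order $\gamma^2$. We also show that some dependence on the dimension is necessary. In high dimension, one degenerate constraint can bring the rate of the original ADMM arbitrarily close to $1$ while the neighbors have rates arbitrarily close to $1/2$.

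**Key words.** alternating direction method of multipliers, quadratic program, linear convergence rate, strict complementarity, spectral gap

**AMS subject classifications.** 90C20, 90C25, 65K10

## 1. Introduction

Consider the quadratic program

$$\min\ \tfrac12x^TQx+q^Tx+\tfrac12y^TRy+r^Ty\quad\text{s.t.}\quad Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y. \tag{1.1}$$

Here $Q$ and $R$ are symmetric positive semidefinite and $b\in\mathbb R^l$. The sets $\mathcal X$ and $\mathcal Y$ are given by $Cx=c$, $Dy=d$, and sign constraints $w_i\ge0$, $i\in\mathcal N$, on some coordinates of $w=(x,y)$. As usual, we assume that (1.1) has a solution and that $B$ has full column rank. For fixed $\alpha\in(0,2)$ and $\beta>0$, the generalized ADMM [5] is

$$\begin{cases}
x^{k+1}\in\arg\min\limits_{x\in\mathcal X}\{\tfrac12x^TQx+(q-A^T\lambda^k)^Tx+\tfrac\beta2\|Ax+By^k-b\|^2\},\\
y^{k+1}=\arg\min\limits_{y\in\mathcal Y}\{\tfrac12y^TRy+(r-B^T\lambda^k)^Ty+\tfrac\beta2\|\hat a^k+By-b\|^2\},\\
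\lambda^{k+1}=\lambda^k-\beta(\hat a^k+By^{k+1}-b),
\end{cases}\tag{1.2}$$

where $\hat a^k=\alpha Ax^{k+1}-(1-\alpha)(By^k-b)$. The original ADMM has $\alpha=1$.

The local rate of (1.2) has been studied in two ways. The first is spectral. Under strict complementarity the active set settles, the iteration becomes linear, and its eigenvalues give the rate; see Boley [1] and, for partly smooth problems, [10].

The second uses error bounds. Han and Yuan [7] proved, without strict complementarity, that near the solution set each step reduces the distance to that set by a fixed factor. Related rate estimates appear in [12, 13, 15], and active set identification for degenerate problems is studied in [4]. One-step estimates cover every solution, but they can square the number of iterations (Remark 3.1). Tight rates are also known for classes of strongly convex and smooth problems [6]. These describe the worst member of a class rather than a given instance.

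The solutions covered by [7] but not by the spectral analysis are limits of strictly complementary ones. Suppose that $m$ sign constraints are *degenerate* at a KKT point, meaning that both the variable and its multiplier vanish. An arbitrarily small change of the data vectors makes each of them strictly active or strictly inactive, as we please. This gives $2^m$ linear iterations. Let $1-\gamma$ be the worst of their rates, and let $\rho$ be the local rate at the degenerate point, where ADMM may switch among them forever. *How much smaller than $\gamma$ can $1-\rho$ be?*

We prove two results.

- At every KKT point of (1.1),
$$1-\rho\ \ge\ \frac{\gamma}{4c_0(2m+1)l^2},$$
where $c_0$ is an absolute constant (Theorem 3.1). In fixed dimensions, degeneracy therefore costs at most a constant factor, however ill conditioned the problem is and whatever $\alpha$ and $\beta$ are.
- For any $\alpha$, $\beta$, and $\epsilon>0$, there is a strongly convex program of large dimension with $m=1$, $\gamma\ge\alpha/2-\epsilon$, and $1-\rho\le\epsilon$ (Theorem 4.1).

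We know of no earlier bound that is linear in $\gamma$ at degenerate solutions. Our constant $c_0$ is large, and we do not claim that the powers of $l$ and $m$ are optimal.

The question is a quantitative relative of Kalman's problem [9], which asks whether a feedback system is stable when all its linearizations are. This fails in general, even for two continuously matched linear pieces [2]. Our positive result uses the energy inequality of ADMM and the scalar nature of sign constraints. Comparing a trajectory with its time shifts is the idea behind the multipliers of Zames and Falb [16]. Other borrowed devices are credited where they are used.

Section 2 contains the preliminaries. Section 3 proves the rate bound, section 4 constructs the slow example, and section 5 concludes.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_i$ for the unit vectors. A *contraction* is a matrix of norm at most one. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. Real matrices also act on complex vectors, and ${}^H$ denotes the conjugate transpose.

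### 2.2. The fixed-point form

Set $z^k=\lambda^k+\beta By^k$. For $k\ge1$, the optimality conditions of (1.2) say that $z=z^k$, $z^+=z^{k+1}$, $w=(x^{k+1},y^k)$, and some $s=(s_x,s_y)$ satisfy

$$\begin{gathered}
\lambda=z-\beta By,\qquad a=Ax+By-b,\qquad z^+=z-\alpha\beta a,\\
Cx=c,\qquad Qx+q-A^T(\lambda-\beta a)-s_x\in\operatorname{ran}C^T,\\
Dy=d,\qquad Ry+r-B^T\lambda-s_y\in\operatorname{ran}D^T,
\end{gathered}\tag{2.1}$$

$$w_i\ge0,\ \ s_i\ge0,\ \ w_is_i=0\quad(i\in\mathcal N),\qquad s_i=0\quad(i\notin\mathcal N). \tag{2.2}$$

We call (2.1) with $q,r,b,c,d$ replaced by zero the *homogeneous system*. For its solutions, taking inner products with $x$ and $y$ gives

$$a^Tz=\beta\|a\|^2+x^TQx+y^TRy-w^Ts.$$

Hence they satisfy the energy inequality

$$\|z^+\|^2+\tfrac{2-\alpha}{\alpha}\|z-z^+\|^2\le\|z\|^2+2\alpha\beta\,w^Ts. \tag{2.3}$$

The difference of two solutions of (2.1)–(2.2) solves the homogeneous system and has $w^Ts\le0$. Thus $z^+=Tz$ defines a nonexpansive map, the relaxed Douglas–Rachford operator. The KKT points of (1.1) are the solutions $(z^*,w^*,s^*)$ with $z^+=z$. The sequence $\{z^k\}$ converges to a point $z^\infty$ of the closed convex set $Z^*=\operatorname{Fix}T$ [5].

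Convergence in [7] is measured for $v=(y,\lambda)$ in a norm $\|\cdot\|_{H_\alpha}$ satisfying

$$\alpha\beta\|\Delta v\|_{H_\alpha}^2=\|\Delta z\|^2-2\alpha\beta\,\Delta\lambda^TB\Delta y.$$

For the difference of two solutions of (2.1)–(2.2), we have $0\le4\beta\Delta\lambda^TB\Delta y\le\|\Delta z\|^2$. The right side therefore lies between $(1-\alpha/2)\|\Delta z\|^2$ and $\|\Delta z\|^2$, so $v^k$ and $z^k$ have the same asymptotic rate. We define the *local rate* at $z^*$ by

$$\rho=\lim_{\epsilon\downarrow0}\ \sup_{\|z-z^*\|\le\epsilon}\ \limsup_{k\to\infty}\|T^kz-z^\infty\|^{1/k},\qquad z^\infty=\lim_kT^kz.$$

### 2.3. The tangent map and the frozen iterations

Fix any KKT point $(z^*,w^*,s^*)$, and put

$$\mathcal A=\{i:s_i^*>0\},\qquad\mathcal J=\{i\in\mathcal N:w_i^*=s_i^*=0\},\qquad m=|\mathcal J|.$$

We add to the homogeneous system the conditions

$$w_i=0\quad(i\in\mathcal A),\qquad s_i=0\quad(i\notin\mathcal A\cup\mathcal J), \tag{2.4}$$

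and one of three rules on $\mathcal J$:

- (a) $w_i\ge0$, $s_i\ge0$, and $w_is_i=0$.
- (b) $w_i=0$ on $\mathcal I$ and $s_i=0$ on $\mathcal J\setminus\mathcal I$, for a given $\mathcal I\subseteq\mathcal J$.
- (c) $-s_i=\sigma_i^2w_i+t_i$, for given $\sigma_i>0$ and $t_i\in\mathbb R$.

Under each rule, a solution exists for every $z$. Indeed, the equations are the optimality conditions for minimizing first $\frac12y^TRy+\frac\beta2\|By-z/\beta\|^2$ and then $\frac12x^TQx+\frac\beta2\|Ax+By-\lambda/\beta\|^2$ over polyhedral cones. In case (c), the terms $\frac12\sigma_i^2w_i^2+t_iw_i$ are added. These quadratic programs are bounded below and hence solvable. By (2.3), $z^+$ is a single-valued nonexpansive function of $z$.

Rule (a) defines the *tangent map* $T_0$, and rule (b) defines the *frozen matrices* $M_{\mathcal I}$. For every $z$, we have $T_0z=M_{\mathcal I}z$ for some $\mathcal I$.

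**Lemma 2.1.** *For all sufficiently small $h$, we have $T(z^*+h)=z^*+T_0h$.*

*Proof.* The solutions $(h,w,s)$ under rule (a) form a finite union of polyhedral cones. By Hoffman's error bound, we can choose a solution with $\|(w,s)\|=O(\|h\|)$. For small $h$, the triple $(z^*+h,w^*+w,s^*+s)$ then satisfies (2.1)–(2.2). ∎

Define

$$1-\gamma=\max\{|\mu|:\ \mu\ne1\text{ is an eigenvalue of some }M_{\mathcal I}\},$$

with $\gamma=1$ if there is no such eigenvalue. By (2.3), $\gamma>0$. If $m=0$, Lemma 2.1 gives $\rho=1-\gamma$.

For general $m$, increase $s_i^*$ on $\mathcal I$ and $w_i^*$ on $\mathcal J\setminus\mathcal I$ by $t>0$. This gives a strictly complementary KKT point of a problem whose vectors $q,r,b,c,d$ have changed by $O(t)$, and its tangent map is $M_{\mathcal I}$. Conversely, every strictly complementary KKT point near the given one has one of these tangent maps. So $\gamma$ has the meaning stated in the introduction.

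Since $M_{\mathcal I}$ is a contraction, the kernel and range of $I-M_{\mathcal I}$ are invariant orthogonal complements. Let $\kappa$ be the least positive integer such that

$$\|h\|\le\kappa\|(\mu I-M_{\mathcal I})h\|\qquad\text{for all }\mathcal I,\ |\mu|=1,\ h\in\operatorname{ran}(I-M_{\mathcal I}). \tag{2.5}$$

Davies and Simon [3] proved that an $n\times n$ contraction $M$ satisfies

$$\|(\mu I-M)^{-1}\|\le\frac{\cot(\pi/4n)}{\operatorname{dist}(\mu,\operatorname{spec}M)}\qquad(|\mu|\ge1).$$

Consequently,

$$\kappa\le\lceil4l/(\pi\gamma)\rceil\le2l/\gamma. \tag{2.6}$$

### 2.4. Further notation

Put $\xi=\sqrt{2\alpha\beta}\,w_{\mathcal J}$ and $\eta=-\sqrt{2\alpha\beta}\,s_{\mathcal J}$. Let $\mathcal L$ be the linear space of all $(z,z^+,\xi,\eta)$ arising from the homogeneous system and (2.4), with no rule imposed on $\mathcal J$. On $\mathcal L$, inequality (2.3) gives

$$\|z^+\|^2+\xi^T\eta\le\|z\|^2. \tag{2.7}$$

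Given weights $\sigma_i>0$, set

$$f_i=\tfrac12(\eta_i/\sigma_i-\sigma_i\xi_i),\qquad g_i=\tfrac12(\eta_i/\sigma_i+\sigma_i\xi_i).$$

Then $\xi^T\eta=\|g\|^2-\|f\|^2$. By rule (c), every pair $(z,f)$ occurs in $\mathcal L$. So (2.7) shows that $\mathcal L$ is the graph of a contraction $U$ depending on the weights:

$$\begin{pmatrix}z^+\\g\end{pmatrix}=U\begin{pmatrix}z\\f\end{pmatrix},\qquad U=\begin{pmatrix}M&U_{12}\\U_{21}&U_{22}\end{pmatrix}. \tag{2.8}$$

If a real or complex solution of (2.8) has $g=Ef$ for a sign matrix $E$, then rule (b) holds with $\mathcal I=\{i:E_{ii}=1\}$. In that case $z^+=M_{\mathcal I}z$.

## 3. A rate bound that is linear in the spectral gap

On each time window we shall compare the nonlinear trajectory with the powers of $M$, choosing the weights from the trajectory itself. We therefore need a resolvent bound for $M$ that holds for all weights. It follows from a maximal-determinant choice of signs, similar in spirit to the choice of graph bases in [11].

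**Lemma 3.1.** *For every contraction $\Sigma\in\mathbb C^{m\times m}$, there is a sign matrix $E$ such that $E-\Sigma$ is invertible and*

$$\|f\|^2-\|\Sigma f\|^2\le m\|(E-\Sigma)f\|^2\qquad\forall f\in\mathbb C^m.$$

*Proof.* The function $\det(I-\Sigma E)$ is affine in each $E_{ii}$, so its mean over all sign matrices is $1$. Choose $E$ to maximize its modulus, and put $Y=(I-\Sigma E)^{-1}$. Reversing the $i$th sign multiplies the determinant by

$$1+2e_i^TY\Sigma Ee_i=2Y_{ii}-1.$$

Hence $|2Y_{ii}-1|\le1$.

For $g=(E-\Sigma)f$, we have $Ef=Yg$ and $\Sigma f=Yg-g$. Thus

$$0\le\|f\|^2-\|\Sigma f\|^2=g^H(Y+Y^H-I)g.$$

The matrix $Y+Y^H-I$ is therefore positive semidefinite. Its trace is at most $m$, and so is its norm. ∎

**Lemma 3.2.** *For any weights, any $\mu\ne1$ with $|\mu|=1$, and any integer $1\le p\le\kappa$,*

$$\|(\mu^p-1)(\mu I-M)^{-1}\|\le(8m+4)\kappa. \tag{3.1}$$

*Proof.* Let $\delta=\min\{1/\kappa,|\mu-1|\}$. By (2.5),

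$$\|(\mu I-M_{\mathcal I})h\|\ge\delta\|h\|\qquad\text{for all }h\text{ and }\mathcal I.$$

Put $\mu'=(1+\delta)\mu$ and $\Sigma=U_{22}+U_{21}(\mu'I-M)^{-1}U_{12}$. For any $f$, the vector $z'=(\mu'I-M)^{-1}U_{12}f$ satisfies $U(z',f)=(\mu'z',\Sigma f)$. Since $U$ is a contraction,

$$2\delta\|z'\|^2\le\|f\|^2-\|\Sigma f\|^2. \tag{3.2}$$

In particular, $\Sigma$ is a contraction. Take $E$ from Lemma 3.1, and let $\mathcal I$ be the corresponding index set.

Let $z$ be a unit vector, and put $\theta=\|(\mu I-M)z\|$. Then

$$\|U_{21}z\|^2\le1-\|Mz\|^2\le2\theta.$$

Choose $f=(E-\Sigma)^{-1}U_{21}z$. By (3.2) and Lemma 3.1, $\|z'\|^2\le m\theta/\delta$. Moreover,

$$U(z+z',f)=(Mz+\mu'z',\,Ef),$$

so $M_{\mathcal I}(z+z')=Mz+\mu'z'$. It follows that

$$\delta(1-\|z'\|)\le\|(\mu I-M_{\mathcal I})(z+z')\|\le\theta+\delta\|z'\|.$$

Hence $1\le\theta/\delta+2\sqrt{m\theta/\delta}$, which gives

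$$\theta/\delta\ge(\sqrt{m+1}-\sqrt m)^2\ge\frac1{4m+2}.$$

Thus $\|(\mu I-M)^{-1}\|\le(4m+2)/\delta$. Finally, $|\mu^p-1|/\delta\le\max\{2\kappa,p\}=2\kappa$. ∎

The next lemma shows that persistent motion requires some index $i$ for which both $\xi_i$ and $\eta_i$ are appreciable within the same window. The cutoff argument in its proof is a standard way to obtain decay from resolvent bounds; see [8].

**Lemma 3.3.** *Let $1\le p\le\kappa\le L$ be integers, and let $(z_k,z_{k+1},\xi_k,\eta_k)\in\mathcal L$ for $0\le k<3L$. Put*

$$V=\sum_{i\in\mathcal J}\Big(\sum_{k<3L}|\xi_{k,i}|\Big)\Big(\sum_{k<3L}|\eta_{k,i}|\Big).$$

*Then*

$$\min_{L\le k<2L}\|z_{k+p}-z_k\|\le\frac{\sqrt2(8m+4)\kappa}{L}\|z_0\|+2\sqrt{\frac{lV}{L}}. \tag{3.3}$$

*Proof.* Fix $\epsilon>0$, and put $X_i=\epsilon+\sum_k|\xi_{k,i}|$ and $Y_i=\epsilon+\sum_k|\eta_{k,i}|$. Use the weights $\sigma_i=\sqrt{Y_i/X_i}$ in (2.8). Then $\sum_k|f_{k,i}|\le\sqrt{X_iY_i}$, and

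$$z_k=M^kz_0+h_k,\qquad h_k=\sum_{j<k}M^{k-1-j}U_{12}f_j\qquad(0\le k\le3L).$$

We first bound $h_k$. Since $MM^T+U_{12}U_{12}^T\preceq I$, telescoping gives

$$\sum_{k\ge0}M^kU_{12}U_{12}^T(M^T)^k\preceq I.$$

Taking traces yields $\sum_i\sum_k\|M^kU_{12}e_i\|^2\le l$. By the triangle inequality in $\ell^2$ and the Cauchy–Schwarz inequality,

$$\Big(\sum_k\|h_k\|^2\Big)^{1/2}\le\sum_i\sqrt{X_iY_i}\Big(\sum_k\|M^kU_{12}e_i\|^2\Big)^{1/2}\le\Big(l\sum_iX_iY_i\Big)^{1/2}. \tag{3.4}$$

Next we treat $M^kz_0$. Let $\chi$ equal $1$ on $[L,3L]$, vanish outside $(0,4L)$, and be affine on the two remaining intervals. The finitely supported sequence $\zeta_k=\chi(k)M^kz_0$ satisfies

$$\sum_k\|\zeta_{k+1}-M\zeta_k\|^2\le2\|z_0\|^2/L.$$

If $\hat\zeta(\mu)=\sum_k\zeta_k\mu^{-k}$, then the sequences $\zeta_{k+1}-M\zeta_k$ and $\zeta_{k+p}-\zeta_k$ have transforms $(\mu I-M)\hat\zeta$ and $(\mu^p-1)\hat\zeta$. Parseval's identity and (3.1) give

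$$\Big(\sum_{k=L}^{2L-1}\|(M^{k+p}-M^k)z_0\|^2\Big)^{1/2}\le(8m+4)\kappa\sqrt{2/L}\,\|z_0\|. \tag{3.5}$$

Add twice (3.4) to (3.5), divide by $\sqrt L$, and let $\epsilon\downarrow0$. This proves (3.3). ∎

We also need to know that a point far from the fixed set moves appreciably within $\kappa$ steps. This allows us to treat nonunique solutions.

**Lemma 3.4.** *For every $z$, there is an integer $1\le p\le\kappa$ such that*

$$\operatorname{dist}(z,\operatorname{Fix}T_0)\le6\|T_0^pz-z\|.$$

*Proof.* For $t>0$, let $u_t$ solve $u_t+t(u_t-T_0u_t)=z$. By the contraction principle, $u_t$ exists, is unique, is continuous in $t$, and satisfies $\|u_t\|\le\|z\|$. Its cluster points as $t\to\infty$ are fixed points of $T_0$.

For each $t$, we have $u_t=(I+tF)^{-1}z$ with $F=I-M_{\mathcal I}$ for some $\mathcal I$. Distinct rational functions agree at only finitely many points. So, apart from finitely many $t$, one such formula holds on a neighborhood of $t$. There,

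$$u_t'\in\operatorname{ran}F,\qquad(I+tF)u_t'=-(z-u_t)/t.$$

Since $F+F^T\succeq0$, inequality (2.5) gives

$$\|(I+tF)u_t'\|\ge t\|Fu_t'\|\ge t\|u_t'\|/\kappa.$$

Thus $\|u_t'\|\le\kappa t^{-2}\|z-u_t\|$. Put $u=u_\kappa$ and $\nu=z-u$. Gronwall's inequality on $[\kappa,\infty)$ yields

$$\operatorname{dist}(z,\operatorname{Fix}T_0)\le\exp(1)\|\nu\|\le3\|\nu\|.$$

Let $h_k=T_0^kz-z$. Since $T_0u=u-\nu/\kappa$, nonexpansiveness gives

$$\|\nu+h_{k+1}\|^2+\tfrac2\kappa\nu^T(\nu+h_{k+1})\le\|\nu+h_k\|^2.$$

Summing over $0\le k<\kappa$, we obtain

$$\|\nu\|^2\le-\nu^Th_\kappa-\frac1\kappa\sum_{k=1}^\kappa\nu^Th_k.$$

Hence $\|\nu\|\le2\max_{1\le k\le\kappa}\|h_k\|$, and the assertion follows. ∎

We can now prove the main result.

**Theorem 3.1.** *Let $(z^*,w^*,s^*)$ be any KKT point of (1.1), and let $\alpha\in(0,2)$ and $\beta>0$. There is an absolute constant $c_0<1.5\cdot10^7$ such that, with $K=c_0(2m+1)l\kappa$,*

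$$\operatorname{dist}(T^Kz,Z^*)\le\tfrac12\operatorname{dist}(z,Z^*) \tag{3.6}$$

*for all $z$ sufficiently close to $z^*$. In particular,*

$$\rho\le1-\frac{\gamma}{4c_0(2m+1)l^2}. \tag{3.7}$$

*Proof.* A ball around $z^*$ is invariant under $T$. It is also invariant under the projections onto the convex sets $Z^*$ and $z^*+\operatorname{Fix}T_0$. By Lemma 2.1, it therefore suffices to prove (3.6) for $T_0$.

Take an orbit of $T_0$, and let $d_k$ be the distance of its $k$th point from $\operatorname{Fix}T_0$. Choose a solution under rule (a) for each step of the orbit, and one for the fixed point nearest to the initial point. Subtracting the latter from the former gives tuples $(z_k,z_{k+1},\xi_k,\eta_k)\in\mathcal L$ with $\|z_k\|\le d_0$.

By complementarity, for each $i\in\mathcal J$ and all $j,k$,

$$\xi_{k,i}\eta_{k,i}\ge0,\qquad(\xi_{j,i}-\xi_{k,i})(\eta_{j,i}-\eta_{k,i})\ge0. \tag{3.8}$$

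Put $\pi_k=\xi_k^T\eta_k$ and $\Delta_{jk}=(\xi_j-\xi_k)^T(\eta_j-\eta_k)$. Apply (2.7) to the trajectory, and to its difference with its shift by $n\ge1$ steps. Telescoping gives

$$\sum_{k\ge0}\pi_k\le d_0^2,\qquad\sum_{k\ge0}\Delta_{k,k+n}\le\|z_0-z_n\|^2\le4d_0^2. \tag{3.9}$$

By (3.8), the numbers $\xi_{j,i}\eta_{k,i}$ and $\xi_{k,i}\eta_{j,i}$ have a nonnegative product. Therefore

$$|\xi_{j,i}\eta_{k,i}|+|\xi_{k,i}\eta_{j,i}|=\big|\xi_{j,i}\eta_{j,i}+\xi_{k,i}\eta_{k,i}-(\xi_{j,i}-\xi_{k,i})(\eta_{j,i}-\eta_{k,i})\big|.$$

Summing over $i$ and using (3.8) again, we get

$$\sum_i\big(|\xi_{j,i}\eta_{k,i}|+|\xi_{k,i}\eta_{j,i}|\big)\le\pi_j+\pi_k+\Delta_{jk}. \tag{3.10}$$

Set

$$L=34(8m+4)\kappa,\qquad N=34560\,l,\qquad K=3LN,$$

so that $c_0=14{,}100{,}480$. Divide the first $K$ steps into $N$ windows of length $3L$, and let $V_1,\dots,V_N$ be their values of $V$ in Lemma 3.3. By (3.9) and (3.10),

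$$V_1+\dots+V_N\le3L\sum_k\pi_k+\sum_{n=1}^{3L-1}\sum_k\Delta_{k,k+n}\le15Ld_0^2.$$

Some window thus has $V\le15Ld_0^2/N$.

By Lemma 3.4, there is $p\le\kappa$ with $\|z_{K+p}-z_K\|\ge d_K/6$. By nonexpansiveness, $\|z_{k+p}-z_k\|\ge d_K/6$ for every $k\le K$. Lemma 3.3, applied to the selected window, now gives

$$\frac{d_K}{6}\le\Big(\frac{\sqrt2}{34}+2\sqrt{\frac{15}{34560}}\Big)d_0\le\Big(\frac1{24}+\frac1{24}\Big)d_0.$$

This proves (3.6).

Finally, nonexpansiveness gives $\|T^kz-z^\infty\|\le2\operatorname{dist}(T^kz,Z^*)$. Hence $\rho\le2^{-1/K}\le1-1/(2K)$, and (3.7) follows from (2.6). ∎

Every sequence $\{z^k\}$ generated by (1.2) converges. Theorem 3.1, applied at its limit, therefore bounds its asymptotic rate from any starting point.

*Remark 3.1.* The order $\gamma$ in (3.7) is optimal, and a one-step estimate in the $H_\alpha$-norm cannot reach it. Take $\alpha=\beta=1$ and

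$$\min\ \tfrac12x^TQx+q^Tx\quad\text{s.t.}\quad x-y=0,\ y\ge0. \tag{3.11}$$

For $0<\epsilon<1/4$, define a positive definite $Q$ by

$$(Q+I)^{-1}=\begin{pmatrix}1-2\epsilon&\epsilon&0\\\epsilon&2\epsilon^2&0\\0&0&1/2\end{pmatrix}.$$

Choose $q$ so that $x^*=y^*=e_1$ and $\lambda^*=e_2$. Then $l=3$ and $m=1$. Near the solution, the error in $z_3$ is halved at each step, and the errors in $(y_1,\lambda_2)$ are multiplied by

$$\begin{pmatrix}1-2\epsilon&\epsilon\\-\epsilon&1-2\epsilon^2\end{pmatrix}.$$

The eigenvalues of this matrix are nonreal, with squared modulus $1-2\epsilon-\epsilon^2+4\epsilon^3$. Thus $1-\rho=\gamma\ge\epsilon$, and $\gamma\to0$ as $\epsilon\to0$. Its second column, however, has squared norm at least $1-3\epsilon^2$. Any local inequality of the form used in [7],

$$\|v^{k+1}-v^*\|_{H_1}^2\le\varrho\,\|v^k-v^*\|_{H_1}^2,$$

must therefore have $1-\varrho\le3\gamma^2$.

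## 4. The dependence on the dimension cannot be removed

We continue with the model (3.11), now with arbitrary $\alpha$ and $\beta$, and we put $\theta=\alpha/2$. Here $z=\lambda-\beta y$, and complementarity gives $\lambda+\beta y=|z|$ componentwise. Eliminating $x$ from (2.1), we find

$$Tz=(1-\theta)z+\theta S|z|+\text{const},\qquad S=(Q-\beta I)(Q+\beta I)^{-1}.$$

Every symmetric $S$ with $\|S\|<1$ arises in this way, from $Q=\beta(I+S)(I-S)^{-1}\succ0$.

Let $E=\operatorname{diag}(E_0,1)$ be a sign matrix, and let $z^*$ consist of the diagonal of $E_0$ followed by $0$. Let $\lambda^*$ and $\beta x^*=\beta y^*$ be the positive and negative parts of $z^*$, and put $q=\lambda^*-Qx^*$. Then $z^*$ is the unique fixed point, and only the last constraint is degenerate. With $W=SE$, the tangent map and the two frozen matrices are

$$T_0\begin{pmatrix}u\\t\end{pmatrix}=(1-\theta)\begin{pmatrix}u\\t\end{pmatrix}+\theta W\begin{pmatrix}u\\|t|\end{pmatrix},\qquad M_\pm=(1-\theta)I+\theta W\begin{pmatrix}I&0\\0&\pm1\end{pmatrix}. \tag{4.1}$$

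Partition $W$ in the same way. We say that $W$ *realizes* the scalar function

$$G(\mu)=W_{22}+W_{21}(\mu I-W_{11})^{-1}W_{12}.$$

A realization of least size is *minimal*. We use three standard facts [17].

1. A proper real rational $G$ with all poles in $|\mu|<1$ and with $|G|<1$ on $|\mu|=1$ has a real minimal realization with $\|W\|<1$. This is the bounded real lemma.
2. Two minimal realizations of $G$ are conjugate by a unique matrix of the form $\operatorname{diag}(\Theta,1)$.
3. In a minimal realization, $\det(\mu I-W_{11})$ is the denominator of $G$ in lowest terms, and $W_{21}$ annihilates no eigenvector of $W_{11}$.

The following is a discrete-time form of the classical realization theorem for reciprocal passive systems [14].

**Lemma 4.1.** *Every $G$ as in fact 1 has a minimal realization $SE$, where $S$ is symmetric, $\|S\|<1$, and $E=\operatorname{diag}(E_0,1)$ is a sign matrix.*

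*Proof.* Take a minimal realization with $\|W\|<1$. Since $G$ is scalar, $W^T$ also realizes it. So $W^T=\tilde\Theta W\tilde\Theta^{-1}$ with $\tilde\Theta=\operatorname{diag}(\Theta,1)$. Transposing and using uniqueness shows that $\Theta$ is symmetric.

After an orthogonal change of the $u$-coordinates, $\tilde\Theta=EP$ with $P$ positive and diagonal. The realization $\hat W=P^{1/2}WP^{-1/2}$ satisfies $\hat W^T=E\hat WE$, so $S=\hat WE$ is symmetric. The matrix $\hat W^T\hat W$ is similar to

$$W^TPWP^{-1}=W^TEW^TE,$$

whose norm is less than one. Thus $\|S\|=\|\hat W\|<1$. ∎

**Theorem 4.1.** *Let $\alpha\in(0,2)$, $\beta>0$, $\epsilon>0$, and $1-\alpha/2<\rho_0<1$. In some dimension $l$, there is a problem (3.11) with $Q\succ0$ and exactly one degenerate constraint such that:*

*(i) all eigenvalues of both frozen matrices lie within $\epsilon$ of $1-\alpha/2$;*

*(ii) there are starting points $z$ arbitrarily close to $z^*$ for which $\lim_k\|T^kz-z^*\|^{1/k}=\rho_0$.*

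*Proof.* For an even integer $P\ge4$, put $\omega=2\pi/P$ and

$$\zeta_j=\rho_0\exp(\mathrm ij\omega),\qquad\mu_j=(\zeta_j-1+\theta)/\theta\qquad(0\le j<P).$$

The $\mu_j$ are distinct and nonzero, $\mu_1$ is nonreal, and $0<\mu_0<1$. Fix $P$ so large that $|\mu_1|<1$.

We first construct a function $G$ with a pole at $\mu_1$ and zeros at all $\mu_j$ with $j$ even. For positive integers $\ell$ and $n$, let

$$\varphi(\mu)=\mu^{-\ell}\Big(a_1+\frac{a_2}{\mu}\Big)\prod_{j\text{ even}}\Big(\frac1\mu-\frac1{\mu_j}\Big),$$

where the real numbers $a_1,a_2$ are determined by

$$\varphi(\mu_1)=n\big(\exp(\mathrm i\pi/n)-1\big).$$

Then $\varphi$ is a real polynomial in $1/\mu$. Since $|\varphi(\mu_1)|\le\pi$, we have $|a_1|+|a_2|=O(|\mu_1|^\ell)$ uniformly in $n$. Fix $\ell$ so that $|\varphi|\le1/2$ on $|\mu|\ge1$ for every $n$. Define

$$\Phi=(1+\varphi/n)^n,\qquad G(\mu)=\mu\,\frac{1-\Phi(\mu)}{1+\Phi(\mu)}.$$

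On $|\mu|\ge1$ we have $|\Phi-1|\le\exp(1/2)-1<1$, and also $\Phi(\infty)=1$. Hence $G$ satisfies the hypotheses of Lemma 4.1. Let $W=SE$ be the resulting realization, and consider the associated problem (3.11). By construction, $G(\mu_j)=0$ for even $j$. Since $\Phi(\mu_1)=-1$, the point $\mu_1$ is a pole of $G$.

To prove (i), note that

$$\det\big(\mu I-W\operatorname{diag}(I,\pm1)\big)=\det(\mu I-W_{11})\,(\mu\mp G(\mu)).$$

By fact 3, this polynomial does not vanish at a pole of $G$. A nonzero root therefore satisfies $(1-\Phi)/(1+\Phi)=\pm1$. As $\Phi$ is finite away from $0$, this forces $\Phi(\mu)=0$, that is, $\varphi(\mu)=-n$. But $\varphi$ is bounded on $|\mu|\ge\epsilon$ uniformly in $n$. For large $n$, all roots thus lie in $|\mu|<\epsilon$, and (i) follows from (4.1).

To prove (ii), observe that $|\cos k\omega|$ has period $P/2$. Hence there are coefficients $b_j$ with

$$\rho_0^k|\cos k\omega|=\sum_{j\text{ even}}b_j\zeta_j^k.$$

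By fact 3, the matrices $\mu_jI-W_{11}$ are invertible for even $j$, and there is a vector $h$ with $W_{11}h=\mu_1h$ and $W_{21}h=\mu_1$. Define the real sequences

$$t_k=\operatorname{Re}\zeta_1^k=\rho_0^k\cos k\omega,\qquad u_k=\operatorname{Re}(\zeta_1^kh)+\sum_{j\text{ even}}b_j\zeta_j^k(\mu_jI-W_{11})^{-1}W_{12}.$$

Using $\zeta_j-(1-\theta)=\theta\mu_j$, we obtain

$$u_{k+1}-(1-\theta)u_k=\theta\,(W_{11}u_k+W_{12}|t_k|).$$

Moreover,

$$W_{21}u_k+W_{22}|t_k|=\operatorname{Re}(\mu_1\zeta_1^k)+\sum_{j\text{ even}}b_j\zeta_j^kG(\mu_j)=\frac{t_{k+1}-(1-\theta)t_k}{\theta}.$$

So $(u_k,t_k)$ is an orbit of $T_0$. It equals $\rho_0^k$ times a periodic sequence. That sequence never vanishes, because $t_0=1$ and $T_00=0$. Scaling the orbit by a small positive number and applying Lemma 2.1 proves (ii). ∎

*Remark 4.1.* For the model (3.11) with one degenerate constraint, the value $1-\alpha/2$ cannot be lowered. The two monic characteristic polynomials in the proof take opposite values at $\mu=0$. One of them therefore has a real root $\mu\ge0$, so one frozen matrix has an eigenvalue of at least $1-\alpha/2$. The neighbors in Theorem 4.1 are thus almost as fast as this model permits.

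## 5. Conclusions

At any KKT point of a convex quadratic program (1.1), the rate gap of generalized ADMM is at least the smallest gap of the neighboring strictly complementary problems, divided by $O((m+1)l^2)$. In fixed dimensions, an eigenvalue analysis of the active sets therefore remains valid as an upper bound on the asymptotic iteration count, up to a constant factor, even if the active set never settles. No such statement holds uniformly in the dimension, already for one degenerate constraint. Our example shows only that the loss is unbounded as $l$ grows, and the exact dependence on $l$ and $m$ remains open.
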